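# Extracting Nearly Shortest Rules from Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A rule explains a neural network with discrete inputs by listing feature values that force its output. Chorowski and Zurada proved that it is NP-hard to extract a rule set from which the shortest rule of a class can be read. This article shows that, for networks with $n$ binary features and only two hidden neurons, it is $\Sigma_2^p$-hard even to come within a factor $n^{1-\varepsilon}$ of the shortest rule. This holds although samples of both classes are supplied.

A converse is also proved. Suppose that the network has $K$ inputs and that its class is a polynomial-time function of the first layer's excitation vector, which takes at most $2^L$ values. A randomized algorithm then finds a rule for a given sample that is within a factor $O(L\log^3K)$ of the shortest one. It runs in time $2^L$ times a polynomial, or in expected polynomial time with an NP oracle. For a first layer of fixed width with polynomially bounded integer weights, this gives a polylogarithmic ratio in polynomial time at any depth.

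For binary features, at most $2n^\alpha$ first-layer neurons and weights of $n^\beta\log_2 n$ bits, the best ratio for the rule of a sample attainable in polynomial time with an NP oracle has exponent exactly $\min(1,\alpha+\beta)$, unless the polynomial hierarchy collapses.

**Index Terms**—Feedforward neural networks, rule extraction, sufficient reasons, approximation algorithms, polynomial hierarchy.

## I. INTRODUCTION

NEURAL networks give answers without giving reasons. One way to recover a reason is to find a few feature values that determine the answer whatever the other features are. Such a *rule* is useful only when it is short, so the cost of finding short rules is a basic question of rule extraction.

Chorowski and Zurada [1] call a rule set *very understandable* if the shortest rule of a class can be obtained from it in polynomial time. Their Theorem 3 states that extracting such a set is NP-hard, even when the class is known to be nonempty. The reduction uses one hidden neuron for each vertex of a graph. Their method, LORE, avoids this problem by deriving a rule for each training sample. It relies on a weight transformation that is exact for one neuron, and it comes with no guarantee on rule length.

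Stronger hardness results are now known, mostly for the shortest rule of a sample, also called a *minimum sufficient reason*. Barceló et al. [2] showed that this problem is polynomial for a perceptron and $\Sigma_2^p$-complete for multilayer networks. Bassan et al. [3] obtained $\Sigma_2^p$-completeness for ensembles of five perceptrons. Grüne and Wulf [4] proved it for blocking all solutions of a subset sum instance, which is a problem about two hidden neurons. These theorems concern the *exact* optimum.

Nearly linear *inapproximability* factors for implicant problems on formulas are due to Umans [5], [6] and Ta-Shma et al. [7]. The usual translation of a formula into a network, however, needs a neuron for every term or gate. On the algorithmic side, Dick and Umans [8] matched a $\Sigma_2^p$-hardness factor for a DNF problem by a randomized algorithm with an NP oracle. We use the same notion of tightness. It suits rule extraction because an exact network verifier plays the part of the oracle. Approximation algorithms for packing interdiction [9] address a different objective, the value remaining after a fixed budget of deletions.

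This paper improves the theorem of [1] in three respects at once. NP-hardness becomes $\Sigma_2^p$-hardness, exact minimization becomes approximation within $n^{1-\varepsilon}$, and the hidden layer shrinks to two neurons. Neither the exponent nor the number of neurons can be improved, unless the polynomial hierarchy collapses.

We also determine what starting from a sample gains. The governing quantity is the number $L$ of bits that pass through the first layer, roughly its width times the precision of its weights. With an NP oracle, the rule of a *sample* can be approximated within $L$ times a polylogarithmic factor, and we prove hardness with the same exponent. The rule of a *class* remains $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$ even when $L=O(n^\varepsilon)$. Section II describes the algorithm. Section III states the hardness theorems, which are proved in Appendix A.

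## II. DESCRIPTION OF THE EXTRACTION METHOD

Fig. 1 outlines the method. It keeps a multiplier for each feature and draws random candidate rules according to the multipliers. When a candidate fails, it builds a linear inequality that every rule satisfies and uses it to raise some multipliers. This outer loop is Clarkson's iterative reweighting [10]. The new part is the construction of the inequality.

```
fun shortRule(net, X0)
  if the empty set is sufficient then return the empty set
  Best ← all features
  for k = 1, ..., n do
    μ ← (1, ..., 1)
    repeat 72nr times
      p_i ← 40Λk·μ_i / (μ_1 + ... + μ_n) for all i
      replace every p_i > 1/2 by 1
      run trial(p)
      if it returns a sufficient set R then
        Best ← the smaller of Best and R
      else if its certificate has cost at most 4Λ then
        μ_i ← μ_i·(1 + w_i) for all i            {an update}
  return Best
```
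Fig. 1. Outline of the method.

There are $n$ features. Feature $i$ takes values in a finite ordered set $F_i$ with at least two elements and is presented in the 1-of-$N$ encoding. The network thus has $K=\sum_i|F_i|\ge 2n$ inputs, and we put $r=\lceil\log_2K\rceil$. The first layer has $h$ neurons with integer weights of absolute value at most $W\ge1$. Let $a_i(v)\in\mathbb Z^h$ collect the weights of the input for value $v$ of feature $i$. The *excitation* of an assignment $x$ to a set $D$ of features is
$$a(x)=\sum_{i\in D}a_i(x_i).$$
A *sample* is an assignment to all features.

Throughout, the class $f(X)\in\{\mathcal F,\mathcal T\}$ of a sample is assumed to depend only on $a(X)$ and to be computable in time polynomial in the size of the network. The later layers are otherwise arbitrary. We are given an integer $L\ge1$ such that the samples have at most $2^L$ distinct excitations. The value
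$$L=\lceil h\log_2(2nW+1)\rceil \tag{1}$$
is always valid, and we never use a larger one. Put $\Lambda=70Lr^3$.

**Definition 1.** A *rule* for class $c$ is an assignment to some features such that every sample extending it has class $c$. Its length is the number of assigned features. The least length of a rule for $c$ is $\mathrm{opt}(c)$. A set $S$ of features is *sufficient* for a sample $X^0$ if the restriction of $X^0$ to $S$ is a rule. The least size of such a set is $\mathrm{opt}(X^0)$.

### A. Predicting the values of canonical assignments

Assignments to the same features with the same excitation are interchangeable, so we keep one of each.

**Definition 2.** An assignment to $D$ is *canonical* if it is lexicographically first among the assignments to $D$ with its excitation.

Each $D$ has at most $2^L$ canonical assignments. Every restriction of a canonical assignment is canonical, because a smaller replacement for the restriction would give a smaller replacement for the whole.

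For an assignment $x$ to $A$, define the *prediction* $P(x,i)$ as follows. If $i\in A$, it is $x_i$. Otherwise, consider the canonical assignments to $A\cup\{i\}$ that agree with $x$ on all features of $A$ smaller than $i$, and take their most frequent value at $i$. Ties, including the case with no such assignment, go to the first value.

The next lemma is a leave-one-out bound of the kind introduced by Haussler et al. [11] and used for partial concepts by Alon et al. [12].

**Lemma 1.** *If $x$ is canonical on $D$, then $P(x_{D\setminus\{i\}},i)\ne x_i$ for at most $L$ features $i\in D$.*

*Proof:* Scan $D$ in increasing order, keeping the canonical assignments to $D$ that agree with $x$ so far. There are at most $2^L$ at the start, and $x$ is always kept. Each wrong prediction removes at least half of them. ■

### B. Inequalities that every rule must satisfy

Fix a sample $X^0$. Rename the values so that $X^0=0$ and $0$ is the first value of every feature. Moving $a_i(0)$ into the biases, as in Theorem 1 of [1], we may assume $a_i(0)=0$. Call a sample *wrong* if its class differs from $f(0)$. A set is sufficient exactly when no wrong sample vanishes on it.

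Let $U$ be a sample, called the *template*, and let $V=\{i:U_i\ne0\}$. Identify $D\subseteq V$ with the sample that equals $U$ on $D$ and $0$ elsewhere, and write $a(D)$ for its excitation. Fix $C\subseteq V$. We say that $Q\subseteq V$ *repairs* $i\in V$ if
$$a(D)=a\big((C\cap Q)\setminus\{i\}\big)+a(\{i\})\quad\text{for some }D\subseteq Q\setminus\{i\}. \tag{2}$$
In words, the loss of feature $i$ can be made up by changing $C$ inside $Q$. The definition also covers $i\notin C$, because one repair may switch on a feature that a later repair has to switch off.

**Definition 3.** A *certificate* consists of a template $U$, a wrong sample $C\subseteq V$, and a label $\lambda_i\in\{0,1\}^r$ and a level $\ell_i\in\{0,\dots,r\}$ for each $i\in V$. The *cell* $Q_\sigma$ of a binary string $\sigma$ is the set of $i\in V$ whose label begins with $\sigma$. Each level must be *admissible*: either $\ell_i=0$, or $Q_\sigma$ repairs $i$ for at least half of the strings $\sigma$ of length $\ell_i$. The certificate's coefficients are $w_i=2^{-\ell_i}$ on $V$ and $w_i=0$ elsewhere.

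**Lemma 2.** *For every certificate and every sufficient set $S$, we have $w(S):=\sum_{i\in S}w_i\ge1/4$.*

*Proof:* Suppose that $w(S)<1/4$. List $S\cap V$ as $i_1,i_2,\dots$ by nondecreasing level. All these levels are positive. For each $j$ in turn, choose a string $\sigma_j$ of length $\ell_{i_j}$ such that:

- $Q_{\sigma_j}$ repairs $i_j$;
- no earlier $\sigma_t$ is a prefix of $\sigma_j$;
- $\sigma_j$ is not a prefix of any of $\lambda_{i_1},\dots,\lambda_{i_j}$.

At least half of the strings meet the first condition. The second excludes a fraction at most $\sum_{t<j}w_{i_t}\le w(S)$. The third excludes a fraction at most $jw_{i_j}\le w(S)$. A choice therefore exists, and the chosen cells are pairwise disjoint.

Start from $C$ and process $j=1,2,\dots$. If $i_j$ is in the current set, remove it and replace the part of the current set inside $Q_{\sigma_j}$ by the set $D$ of (2). The cell $Q_{\sigma_j}$ contains none of $i_1,\dots,i_j$ and meets no earlier cell. The part replaced is therefore still $C\cap Q_{\sigma_j}$, and the excitation does not change. No later cell contains $i_j$, so this feature stays removed. We end with a wrong sample that vanishes on $S$, a contradiction. ■

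### C. Finding cheap certificates

Let probabilities $p_i\in[0,1/2]\cup\{1\}$ be given, and put $I=\{i:p_i\le1/2\}$. The *cost* of a certificate is $\sum_ip_iw_i$. The procedure in Fig. 2 returns either a sufficient set or a certificate with $V\subseteq I$.

```
fun trial(p)
  R ← random set containing each i independently with probability p_i
  if R is sufficient then return R
  X ← lexicographically first wrong sample that vanishes on R
  order I uniformly at random and cut it into blocks B_0, B_1, ...
      of sizes 1, 2, 4, ...            {the last block may be shorter}
  U ← X
  for all s and all i ∈ B_s ∩ R do
    U_i ← P(X restricted to A_s \ R, i)   {A_s = B_0 ∪ ... ∪ B_(s-1)}
  C ← V \ R                            {C represents the sample X}
  give all features independent uniform labels from {0,1}^r
  give each i ∈ V its largest admissible level
  return the certificate
```
Fig. 2. One trial.

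We first bound the number of missing repairs when the template does not depend on $R$. We then show that the predicted template depends on $R$ only weakly.

*1) A fixed template:* Here only subset sums matter.

**Lemma 3.** *Let the vectors $b_1,\dots,b_q$ have at most $2^L$ distinct subset sums. Let $\xi_j$ be independent bits with $\Pr[\xi_j=0]=p_j\le1/2$. Put $\delta_j=1$ if $b_j+\sum_{t<j}\xi_tb_t$ is not a subset sum of $b_1,\dots,b_{j-1}$, and $\delta_j=0$ otherwise. Then $Y=\sum_jp_j\delta_j$ satisfies $\mathbb E\,e^{Y/6}\le2^{L/2}$.*

*Proof:* Put $Y'_j=\sum_{t\le j}p_t\delta_t\xi_t$ and
$$m_j(v)=\mathbb E\Big[e^{Y'_j}\,\mathbf 1\Big\{\sum_{t\le j}\xi_tb_t=v\Big\}\Big].$$
We claim that $m_j(v)\le1$, which is clear for $j=0$. If $v$ is a subset sum of $b_1,\dots,b_{j-1}$, then
$$m_j(v)=p_jm_{j-1}(v)+(1-p_j)m_{j-1}(v-b_j)\le1.$$
Otherwise $m_{j-1}(v)=0$, and $m_j(v)=(1-p_j)e^{p_j}m_{j-1}(v-b_j)\le1$. Summing over $v$ gives $\mathbb E\,e^{Y'_q}\le2^L$.

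Next, $\delta_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. Given these bits, the expectation of $e^{p_j\delta_j(1/3-\xi_j)}$ is $1$ if $\delta_j=0$. If $\delta_j=1$, it is
$$e^{p_j/3}\big(1-(1-p_j)(1-e^{-p_j})\big)\le e^{p_j/3}(1-3p_j/8)\le1,$$
since $1-p_j\ge1/2$ and $1-e^{-p_j}\ge3p_j/4$. Hence $\mathbb E\,e^{Y/3-Y'_q}\le1$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,e^{Y/6}\le\big(\mathbb E\,e^{Y'_q}\big)^{1/2}\big(\mathbb E\,e^{Y/3-Y'_q}\big)^{1/2}\le2^{L/2}.\qquad■$$

*2) The predicted template:* We count the cost of a trial as zero when it returns a sufficient set.

**Lemma 4.** *The expected cost of a trial is at most $\Lambda$.*

*Proof:* For the analysis, let the trial continue with $X=0$ when $R$ is sufficient, and define $w$ in the same way. This can only increase the cost. In either case $X$ depends only on $R$ and is canonical on $I\setminus R$. There are at most $r$ blocks.

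Fix a block $B_s$. For all $i\in B_s$ put $G_i=P(X_{A_s\setminus R},i)$. Let $H$ denote Hamming distance on $B_s$. We first show that
$$\mathbb E\,H(G,U)\le L. \tag{3}$$
Fix $R$ and a position in the block, and let $i$ be the feature in that position. Given the set $E=A_s\cup\{i\}$, which has $2^s$ elements, $i$ is uniform in $E$. We have $G_i\ne U_i$ only if $i$ is one of the at most $L$ exceptional features of Lemma 1 for $D=E\setminus R$. This has probability at most $L/2^s$. The block has at most $2^s$ positions, which proves (3).

Now fix $\ell\in\{1,\dots,r\}$. Condition on the random order, the labels and $R\cap A_s$. The distribution of $R\cap B_s$ is unaffected. For an assignment $u$ to $B_s$, list in increasing order the features $i\in B_s$ such that $u_i\ne0$ and $\lambda_i$ begins with $0^\ell$. Let $Y(u)$ be the variable of Lemma 3 for their vectors $a_i(u_i)$ and the bits $\mathbf 1\{i\notin R\}$.

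Since $X_{A_s\setminus R}$ is canonical, $G$ belongs to a set $\mathcal G$ of at most $2^L$ assignments that is fixed by the conditioning. Put
$$Z=\sum_{g\in\mathcal G}\sum_uK^{-H(g,u)}e^{Y(u)/6}.$$
For each $g$ we have $\sum_uK^{-H(g,u)}\le\prod_i(1+|F_i|/K)\le e$. Lemma 3 therefore gives $\mathbb EZ\le e\,2^{3L/2}$. Keeping one term of $Z$ shows that
$$Y(U_{B_s})/6\le\ln Z+H(G,U)\ln K.$$
Take expectations, remove the conditioning, and use Jensen's inequality and (3):
$$\mathbb E\,Y(U_{B_s})\le6\big(1+\tfrac32L\ln2+L\ln K\big)\le17Lr. \tag{4}$$

If a feature in the list for $U_{B_s}$ has $\delta=0$, then $Q_{0^\ell}$ repairs it. Indeed, it suffices to change $C$ on the earlier features of that list. Summing (4) over the blocks gives
$$\mathbb E\sum_{i\in Q_{0^\ell}}p_i\,\mathbf 1\{Q_{0^\ell}\text{ does not repair }i\}\le17Lr^2. \tag{5}$$

Let $\phi_\ell(i)$ be the fraction of strings of length $\ell$ whose cell does not repair $i$. The labels are independent of $(U,C)$. Given $(U,C)$, the event that $Q_\sigma$ repairs $i$ does not depend on $\lambda_i$, and its probability is the same for all $\sigma$ of length $\ell$. The left side of (5) thus equals $2^{-\ell}\,\mathbb E\sum_{i\in V}p_i\phi_\ell(i)$.

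If $\ell_i<r$, then $\phi_{\ell_i+1}(i)>1/2$ because $\ell_i$ is the largest admissible level. In all cases, therefore,
$$w_i\le2^{-r}+4\sum_{\ell=1}^r2^{-\ell}\phi_\ell(i).$$
The expected cost is at most $n2^{-r}+68Lr^3\le\Lambda$. ■

### D. Deriving short rules

*1) The rule of a sample:* We can now analyze Fig. 1. Below, poly denotes a polynomial in the size of the network.

**Theorem 1.** *Let the class be a polynomial-time function of the first-layer excitation, which takes at most $2^L$ values. Given a sample $X^0$, a sufficient set of size at most $320\Lambda\cdot\mathrm{opt}(X^0)=O(L\log^3K)\cdot\mathrm{opt}(X^0)$ can be found*

*(a) in time $2^L\cdot\mathrm{poly}$ with probability at least $2/3$, the output always being sufficient;*

*(b) without error in expected polynomial time with an NP oracle.*

*With the oracle, the number $\mathrm{opt}(X^0)$ can be approximated within the same factor in deterministic polynomial time.*

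*Proof:* The empty set is tested first, so let $S$ be a nonempty optimal set. Consider a pass with $k\ge|S|$, and put $M=\sum_i\mu_i$. Since $w$ vanishes outside $I$, an update raises $M$ by
$$\sum_i\mu_iw_i=\frac{M}{40\Lambda k}\sum_ip_iw_i\le\frac M{10k}.$$
By Lemma 2, it multiplies $\prod_{i\in S}\mu_i$ by at least $5/4$. After $t$ updates,
$$(5/4)^t\le\prod_{i\in S}\mu_i\le M^k\le n^ke^{t/10}.$$
Hence $t\le9k\ln n$.

For every $k$ we have $\mathbb E|R|\le80\Lambda k$. By Markov's inequality and Lemma 4, each of the events $|R|>320\Lambda k$ and "the cost exceeds $4\Lambda$" has probability at most $1/4$. So, whatever happened before, a trial yields with probability at least $1/2$ either an update or a sufficient set of size at most $320\Lambda k$.

For $k=|S|$, the expected number of trials needed to obtain such a set is at most $2(9k\ln n+1)\le18nr$. Thus $72nr$ trials succeed with probability at least $3/4$. Together with Appendix B, this proves (a).

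For (b), the existence of a certificate with $V\subseteq I$ and cost at most $4\Lambda$ is an NP question. A witness lists the certificate and at most $2^r\le2K$ repairs for each feature. The oracle also finds a witness by prefix search. For $k=1,2,\dots$, start from unit multipliers and update while such a certificate exists. Abandon $k$ if the number of updates exceeds $9k\ln n$.

By the bound on updates, the oracle answers no for some $k\le|S|$. At that moment a trial cannot yield an update. So $R$ is sufficient and has size at most $320\Lambda k$ with probability at least $1/2$. In particular $k\le\mathrm{opt}(X^0)\le320\Lambda k$. To obtain the set, draw $R$ repeatedly and test it with the oracle. ■

*2) The rule of a class:* A shortest rule of a class need not agree with any training sample. We therefore construct a list of samples, one of which extends a shortest rule. The minimax and voting argument is borrowed from sample compression [12], [13].

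**Theorem 2.** *Under the assumptions of Theorem 1, a rule of length $O(L\log^3K)\cdot\mathrm{opt}(c)$ for a nonempty class $c$ can be found with probability at least $2/3$ in time $2^{O(L\log^2K)}\cdot\mathrm{poly}$.*

*Proof:* Let $x$ be a shortest rule for $c$, assigning the set $D$. We may take $x$ canonical, since an assignment to $D$ with the same excitation is also a rule for $c$. The case $D=\emptyset$ is tested directly.

Draw $3L$ features independently from any distribution on $D$, and predict each from the values of $x$ at the other draws. A repeated feature is predicted correctly. By Lemma 1, at most $L$ of the remaining predictions are wrong. By symmetry, the last prediction is wrong with probability at most $1/3$.

The minimax theorem then gives a distribution on sets $A\subseteq D$ with $|A|<3L$ such that $\Pr[P(x_A,i)=x_i]\ge2/3$ for every $i\in D$. Draw $18r$ such sets. By Hoeffding's inequality, the correct value at $i$ lacks a strict majority with probability at most $e^{-r}<1/n$. For some choice of the sets, the sample obtained by plurality vote at every feature therefore extends $x$. Its optimum equals $\mathrm{opt}(c)$.

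There are at most $(K+1)^{54Lr}$ lists of $18r$ assignments of length less than $3L$. Compute the voted sample of each list, apply Theorem 1(a) to those of class $c$, and keep the shortest rule. ■

For fixed $h$ and $W\le K^{O(1)}$, equation (1) gives $L=O(\log K)$. The ratio is then $O(\log^4K)$. It is reached in polynomial time for a sample and in quasi-polynomial time for a class.

## III. HARDNESS RESULTS

In this section all features are binary. The hard networks have a single hidden layer, whose transfer function may be chosen to be the step, ReLU or logistic function. The first theorem strengthens Theorem 3 of [1].

**Theorem 3.** *For every $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{opt}(\mathcal T)\le n^\varepsilon$ from $\mathrm{opt}(\mathcal T)>n^{1-\varepsilon}$. This holds for networks with two hidden neurons and integer first-layer weights of at most $n^\varepsilon$ bits, even if a sample of each class is given.*

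Consequently, unless the polynomial hierarchy collapses, no polynomial-time procedure with an NP oracle extracts rule sets that are very understandable even up to a factor $n^{1-\varepsilon}$. With one monotone hidden neuron the network is a threshold function, and shortest rules are found by sorting, as in [2].

For rules of samples, say that a network has *type* $(\alpha,\beta)$ if $h\le2n^\alpha$ and $\log_2W\le n^\beta\log_2n$.

**Theorem 4.** *Fix rationals $\alpha,\beta\ge0$ with $\gamma=\min(1,\alpha+\beta)>0$, and fix $0<\varepsilon<\gamma/2$. For networks of type $(\alpha,\beta)$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{opt}(X^0)\le n^\varepsilon$ from $\mathrm{opt}(X^0)>n^{\gamma-\varepsilon}$, even if a sample of the other class is given.*

The type $(0,1)$ gives the factor $n^{1-\varepsilon}$ with two hidden neurons.

**Corollary 1.** *Consider networks of type $(\alpha,\beta)$, with $\alpha,\beta,\gamma$ as in Theorem 4, whose class is a polynomial-time function of the first-layer excitation. In randomized polynomial time with an NP oracle, the shortest rule of a sample can be approximated within $O(n^\gamma\log^4n)$. It cannot be approximated within $n^{\gamma-\varepsilon}$ for any $\varepsilon>0$, unless the polynomial hierarchy collapses.*

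*Proof:* By (1), $L=O(n^{\alpha+\beta}\log n)$, so Theorem 1(b) gives the upper bound when $\alpha+\beta\le1$. Otherwise, test the empty set and return all features if it fails. An algorithm with a smaller exponent would give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ by Theorem 4, and this inclusion collapses the hierarchy. ■

TABLE I. APPROXIMATION RATIOS FOR BINARY FEATURES

| Networks | Rule of | Attainable ratio | $\Sigma_2^p$-hard ratio |
|---|---|---|---|
| two hidden neurons, $n^\varepsilon$-bit weights | class | $n$, trivially, with an NP oracle | $n^{1-\varepsilon}$ |
| type $(\alpha,\beta)$, $\gamma>0$ | sample | $O(n^\gamma\log^4n)$ with an NP oracle | $n^{\gamma-\varepsilon}$ |
| fixed $h$, polynomial $W$ | sample | $O(\log^4n)$ in polynomial time | – |
| fixed $h$, polynomial $W$ | class | $O(\log^4n)$ in quasi-polynomial time | – |

## IV. CONCLUSIONS

Two hidden neurons already make the shortest rule of a class $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$. Starting from a sample, as proposed in [1], changes the picture. With an NP oracle, the attainable exponent is then set by the product of the first layer's width and precision. Further layers do not affect it.

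Two questions remain open. The bounds match in the exponent only, and we do not know whether the factor $\log^3K$ is needed. We also do not know whether Theorem 2 can be made to run in polynomial time for fixed width and polynomially bounded weights.

## APPENDIX A
## PROOFS OF THE HARDNESS THEOREMS

We reduce from the $\Sigma_2^p$-complete problem of deciding whether $\exists y\in\{0,1\}^m\,\forall z\;\psi(y,z)$ holds. By padding $y$, we assume that $m$ is large and that $\psi$ has size at most $m$. We also assume that $\psi(0,0)$ is false, which is arranged by conjoining $\psi$ with a new existential variable. Call $y$ *winning* if $\psi(y,z)$ holds for all $z$.

Both reductions produce linear equations in binary variables. The standard packing of equations into digits turns these into a network.

**Lemma 5.** *Let $g_1=\dots=g_E=0$ be integer linear equations in binary variables, with coefficients of absolute value less than an integer $B$. Suppose that $|g_j(x)|<B$ for all binary $x$ and all $j<E$. For every $t\ge1$ one can construct a network with at most $2t$ hidden neurons whose class $\mathcal F$ is the set of solutions. Its first-layer weights are integers of absolute value $O(B^{\lceil E/t\rceil}\log(2t))$.*

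*Proof:* Split the equations into at most $t$ consecutive groups of size at most $\lceil E/t\rceil$. For a group $g_j,g_{j+1},\dots$ put $G=g_j+Bg_{j+1}+\cdots$. Reducing modulo $B$ repeatedly shows that $G(x)=0$ exactly when all equations of the group hold. With transfer function $s$ and $\eta=\lceil\ln(8t)\rceil$, let the output be
$$\sum_G\big[s(\eta(2G-1))+s(-\eta(2G+1))\big]-\tfrac12 .$$
Each of the three transfer functions is nonnegative and nondecreasing, with $s(-\eta)\le1/(8t)$ and $s(\eta)\ge7/8$. The output is therefore at most $-1/4$ on solutions and at least $3/8$ elsewhere. Because of this margin, the class is computable in polynomial time. ■

A circuit of AND and NOT gates is encoded with the help of an *activity bit* $\theta$, using the following equations:

- $x+\bar x=\theta$ for each input $x$, with a new variable $\bar x$;
- $g+x=\theta$ for a gate $g=\neg x$;
- $x+x'=2g+g'$ for a gate $g=x\wedge x'$, with a new variable $g'$;
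- $g=\theta$ for the output gate $g$.

If $\theta=0$, the only solution is all zeros. If $\theta=1$, an input extends to a solution exactly when the circuit accepts it. These equations satisfy the bounds of Lemma 5 with $B=4$.

### A. Rules of a class

We replace every variable other than $y$ by a block that a short rule cannot control. Protecting variables in this way is a familiar idea [4], [5]. Here it must be done by linear equations, and it must withstand fixing features to either value.

*Proof of Theorem 3:* Encode a circuit for $\neg\psi$ with $\theta$ fixed to $1$. Let $q=m^\kappa$ for a large constant $\kappa$. For each variable $v$ other than those of $y$, introduce bits $s_1,\dots,s_{2q+1}$ and $x_1,\dots,x_{3q+1}$. Substitute $\hat v=\sum_js_j-q$ for $v$ everywhere, and add the equation
$$\sum_jx_j=q+(q+1)\hat v. \tag{6}$$
The left side lies between $0$ and $3q+1$, so (6) forces $\hat v\in\{0,1\}$. The two values correspond to $(\sum s_j,\sum x_j)=(q,q)$ and $(q+1,2q+1)$. In both cases each group of bits has at least $q$ zeros and $q$ ones. Both values thus remain possible after any $q$ bits have been fixed. Apply Lemma 5 with $t=1$ and $B=O(q^2)$.

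A winning $y$ extends to no solution, so it is a rule of length $m$ for $\mathcal T$. Suppose that there is no winning $y$, and fix any $q$ or fewer features. Complete $y$ arbitrarily, choose $z$ with $\psi(y,z)$ false, and complete each block to the value required by this computation. The result is a solution. Hence $\mathrm{opt}(\mathcal T)>q$.

We have $q\le n\le qm^{O(1)}$, and there are $m^{O(1)}$ equations, with exponents independent of $\kappa$. The weights have $m^{O(1)}\log n$ bits. For large $\kappa$, this number and $m$ are at most $n^\varepsilon$, while $q\ge n^{1-\varepsilon}$. Finally, the zero sample violates (6) and has class $\mathcal T$, and the pair $(y,z)=(0,0)$ yields a sample of class $\mathcal F$. ■

### B. Rules of a sample

For this theorem the class $\mathcal F$ must survive the zeroing of any $n^{1-\varepsilon}$ features, including auxiliary ones. Its members may have to refute almost $n$ candidate strings $y$. Protecting every auxiliary variable by a block would square the size of the instance and halve the exponent. We instead distribute the refutation over a hypercube, so that a zeroed variable disables at most two of its vertices.

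Encoding strings by neighborhoods in an expanding graph follows [6], [7], and routing through random intermediate vertices is due to Valiant and Brebner [14]. We use the following result of Guruswami et al. [15].

**Fact.** *For every constant $\zeta>0$ and all $2\le J\le N_0$, there is a bipartite graph with $N_0$ left vertices, left degree $\Delta=O((\log N_0\log J)^{1+1/\zeta})$ and at most $\Delta^2J^{1+\zeta}$ right vertices, in which every set of $j\le J$ left vertices has at least $3\Delta j/4$ neighbors. Neighbors are computable in time polynomial in $\log N_0$.*

**Lemma 6.** *For every $0<\varepsilon<1/2$, one can construct from $\psi$ in polynomial time a system of at most $n_0$ equations in $n_0\ge m$ binary variables, together with a solution. The system satisfies the bounds of Lemma 5 with $B=4$, zero is not a solution, and:*

*(a) if a winning $y$ exists, there is a set of at most $n_0^\varepsilon$ variables on which no solution vanishes;*

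*(b) otherwise, for every set of at most $n_0^{1-\varepsilon}$ variables, some solution vanishes on it.*

*Proof:* *1) Construction:* Let $J=m^\kappa$, with the constant $\kappa$ chosen below. Apply the Fact with $N_0=2^{m+1}$ and $\zeta=\varepsilon/2$. Regard the binary strings $v$ of length at most $m$ as left vertices, with neighborhoods $\Gamma(v)$. Taking four copies of the right side, we may assume $\Delta\ge4$. Adding isolated vertices, we identify the right side with $\{0,1\}^d$. Its $N=2^d$ elements are called *hosts*. Expansion gives $N\ge J$.

A *message* is a pair $(v,\tau)$ with $|v|\le m$ and $1\le\tau\le2d$. A *channel* is a block of variables that can encode one message. The zero block and invalid blocks encode none. Each host has $20d(d+1)$ channels leading to each of its hypercube neighbors, and as many leading to itself. Host $u$ also has a root bit $\rho_u$ and a private string $z_u$.

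A host *receives* the messages on its incoming channels. If $\rho_u=1$, it also receives the empty string with $\tau=1$. The circuit of host $u$ reads its incoming and outgoing channels, $\rho_u$ and $z_u$. It accepts if every received message $(v,\tau)$ satisfies at least one of these conditions:

1. $u\in\Gamma(v)$;
2. $|v|=m$ and $\psi(v,z_u)$ is false;
3. $\tau>1$ and an outgoing channel carries $(v,\tau-1)$;
4. $|v|<m$ and outgoing channels carry both $(v0,2d)$ and $(v1,2d)$.

Encode each circuit with its own activity bit $\theta_u$. As the last equation, add $\sum_u\rho_u=1$.

Every variable occurs in the equations of at most two hosts. Each equation can be charged to a different variable, so there are at most $n_0$ equations. Zero violates the last one. A solution is obtained by activating a single neighbor of the empty string and setting its root bit, with all channels empty.

For large $m$ we have $d\le m$. There is thus a constant $c_1$, depending on $\varepsilon$ but not on $\kappa$, such that
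$$(m+1)\Delta\le m^{c_1},\qquad 64(d+1)\le m^{c_1},\qquad J\le n_0\le J^{1+\varepsilon/2}m^{c_1}.$$
Taking $\kappa=\lceil4c_1/\varepsilon\rceil$ gives
$$(m+1)\Delta\le n_0^\varepsilon,\qquad \frac J{64(d+1)}\ge n_0^{1-\varepsilon}. \tag{7}$$

*2) A winning string exists:* Let $S$ consist of the bits $\theta_u$ with $u\in\Gamma(v)$ for some prefix $v$ of a winning $y$. By (7), $|S|\le n_0^\varepsilon$. Suppose that a solution vanishes on $S$.

Every host that receives a message is active, because it has a nonzero input. Some host receives the empty string. Among the received messages $(v,\tau)$ with $v$ a prefix of $y$, choose one with $v$ longest and, subject to that, $\tau$ least. Condition 1 fails because the solution vanishes on $S$. Condition 2 fails because $y$ is winning. Conditions 3 and 4 contradict the choice of the message. This proves (a).

*3) No winning string exists:* By (7), it suffices to treat a set $S$ with $|S|\le J/(64(d+1))$. Call a host *faulty* if its equations contain a variable of $S$. There are at most $2|S|$ faulty hosts.

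The *walk* from $u$ to $u'$ has $d$ steps. Step $j$ sets the $j$-th bit to that of $u'$, possibly staying in place. For each $j=0,\dots,d$, exactly $N$ of the $N^2$ walks are at a given host after $j$ steps. Each host therefore lies on at most $(d+1)N$ walks.

Call a host *bad* if more than $N/4$ of the walks from it, or more than $N/4$ of the walks to it, meet a faulty host. Call it *good* otherwise. Faulty hosts are bad. At most $2|S|(d+1)N$ walks meet a faulty host, so there are at most $16(d+1)|S|\le J/4$ bad hosts.

Call a string *open* if at least half of its $\Delta$ edges end at bad hosts. Any $j\le J$ open strings have at least $(3/4-1/2)\Delta j\ge j$ bad neighbors. Hence there are at most $J/4$ open strings. Likewise, any $j\le J$ strings that are not open have at least $j$ good neighbors.

Grow a tree from the empty string, giving children $v0$ and $v1$ to every open node $v$ with $|v|<m$. It has at most $J/2+1$ nodes. By Hall's theorem, the leaves $v$ that are not open can be given distinct good *homes* in $\Gamma(v)$. There are at least $3J/4$ good hosts, so the remaining nodes can be given further distinct good homes. An open leaf $v$ has length $m$. At its home $u$, choose $z_u$ with $\psi(v,z_u)$ false. Set the root bit at the home of the empty string only.

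For each tree edge, choose a route from the parent's home to the child's home. The route consists of a walk to an intermediate host followed by a walk from it. Both homes are good, so at least $N/2$ intermediate hosts give a route with no faulty host. Choose uniformly among them, independently for the different edges.

Each host starts at most two routes and ends at most one. The number $T_u$ of routes visiting a host $u$ therefore has expectation at most
$$3\cdot\frac2N\cdot(d+1)N=6(d+1).$$
By independence, $\mathbb E\,2^{T_u}\le e^{6(d+1)}$, and so
$$\Pr[T_u\ge10(d+1)]\le(e^6/2^{10})^{d+1}<2^{-d-1}.$$
We can thus fix routes with $T_u<10(d+1)$ for every $u$. Each route has $2d$ steps, so there are enough channels to give every step its own.

Along the route to a child $v$, write $(v,2d),(v,2d-1),\dots,(v,1)$. Leave all other channels zero. Every message before the end of its route satisfies condition 3. The last message of each route, and the root message, satisfy condition 1, 2 or 4 at the corresponding home. Activate all hosts that are not faulty and evaluate their circuits. Set all variables of the faulty hosts to zero, which is consistent because no route or home touches them. This solution vanishes on $S$, proving (b). ■

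*Proof of Theorem 4:* Apply Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$. Add features with zero weights until $n=\lceil n_0^{1/\gamma}\rceil$. Then apply Lemma 5 with $B=4$ and $t=\lfloor n^\alpha\rfloor$.

Since $n_0\le n^{\alpha+\beta}$, each group has at most $3n^\beta$ equations. So $\log_2W\le6n^\beta+O(\log\log n)$, and the network has type $(\alpha,\beta)$ for large $n$.

Take $X^0=0$. A set is sufficient exactly when no solution vanishes on it. In case (a), $\mathrm{opt}(X^0)\le n_0^{\varepsilon/2}\le n^\varepsilon$. In case (b), $\mathrm{opt}(X^0)>n_0^{1-\varepsilon/2}\ge n^{\gamma-\varepsilon}$ for large $n$. The solution supplied by Lemma 6 gives a sample of the other class. ■

## APPENDIX B
## RUNNING TIME OF THE METHOD

The canonical assignments to a set $D$ are listed by scanning its features in increasing order. At each step, we extend the current assignments by every value of the next feature and keep the first extension for each excitation. This is correct because restrictions of canonical assignments are canonical. At most $K2^L$ candidates occur in a step, so the listing takes time $2^L\cdot\mathrm{poly}$.

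One listing for the complement of $R$ decides whether $R$ is sufficient and finds $X$. One listing gives each prediction. One listing, with feature $i$ restricted to the values $0$ and $U_i$, decides each instance of (2). A trial makes polynomially many such calls, and Fig. 1 performs $72n^2r$ trials.

Each multiplier is a product of polynomially many numbers of $O(r)$ bits, so all probabilities have polynomial bit length. The random choices can be made from fair bits in polynomial time with total statistical error below $1/12$. This lowers the success probability from $3/4$ to no less than $2/3$. In Theorem 1(b) they are made exactly, in expected polynomial time.

## REFERENCES

[1] J. Chorowski and J. M. Zurada, "Extracting rules from neural networks as decision diagrams," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, 2011.

[2] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux, "Model interpretability through the lens of computational complexity," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

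[3] S. Bassan, G. Amir, M. Zehavi, and G. Katz, "What makes an ensemble (un) interpretable?" in *Proc. ICML*, 2025, arXiv:2506.08216.

[4] C. Grüne and L. Wulf, "The complexity of blocking all solutions," arXiv:2502.05348, 2025.

[5] C. Umans, "On the complexity and inapproximability of shortest implicant problems," in *Proc. ICALP*, 1999.

[6] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. FOCS*, 1999.

[7] A. Ta-Shma, C. Umans, and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, no. 2, 2007.

[8] K. Dick and C. Umans, "Improved inapproximability factors for some $\Sigma_2^p$ minimization problems," Electronic Colloquium on Computational Complexity, TR09-107, 2009.

[9] L. Chen, X. Wu, and G. Zhang, "Approximation algorithms for interdiction problem with packing constraints," arXiv:2204.11106, 2022.

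[10] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, no. 2, 1995.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, vol. 115, no. 2, 1994.

[12] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. FOCS*, 2021, arXiv:2107.08444.

[13] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *Journal of the ACM*, vol. 63, no. 3, 2016.

[14] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. STOC*, 1981.

[15] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *Journal of the ACM*, vol. 56, no. 4, 2009.
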